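# How Small Can the ADOPS Margin Be? An Exact Threshold for Reward Hacking

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-Dependent Optimality-Preserving Shaping (ADOPS) edits an intrinsic reward so that extrinsically below-average actions have shaped advantage at most $-\epsilon$, and all other actions have nonnegative shaped advantage. The margin $\epsilon$ is meant to be arbitrarily small. We determine how small it can be when the learner is natural policy gradient with exact critics. Suppose the step size is $\eta$ and the shaped advantages at each state span at most $B$. Then optimal values are guaranteed if and only if $\eta\epsilon\ge\alpha^*(\eta B)$, for an explicit function $\alpha^*$. For small steps, the critical margin is asymptotic to $\eta B^2/8$. Below it, the agent can alternate forever between two equivalent mediocre actions while the best action dies out. A fixed "noisy TV" reward attains the threshold to leading order. If shaped advantages are unbounded, no margin is safe: ADOPS can cause failure even when the intrinsic reward is identically zero. Finally, we give a modified conversion that is safe for every margin, step size and intrinsic reward.

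## 1. Introduction

Intrinsic motivation (IM) helps agents explore, but an agent may learn to pursue the intrinsic reward in place of its task. Forbes et al. (2025) introduced ADOPS to prevent this. Their practical conversion uses the agent's own critics to give each shaped advantage the sign of the extrinsic one. The magnitudes are left to the IM.

The conversion has one parameter, a margin $\epsilon>0$, which their theory leaves unrestricted and their experiments set to $10^{-7}$. Their optimality theorem concerns policies that have converged and satisfy a stability assumption. However, the converted reward changes with the policy, so convergence results for fixed rewards do not show that training reaches such a policy.

We ask how large $\epsilon$ must be for training to succeed. Our learner is exact natural policy gradient (NPG), which on a fixed reward reaches optimal values at every step size.

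1. **We find the smallest safe margin exactly.** Hacking requires the KL divergence between successive policies to outpace $\eta\epsilon$ at some state (Theorem 4.1). This yields a necessary and sufficient condition, boundary case included, that does not depend on the discount factor (Theorem 4.2).

2. **We give a conversion for which every margin is safe.** It changes only the reward, and leaves the learner as it is (Theorem 5.1).

3. **We show that the failure needs no adaptive adversary.** A fixed noisy TV suffices (Theorem 6.1). On one six-state environment, for every $\eta$ and $\epsilon$, so does the zero reward (Theorem 6.2).

## 2. Background and Related Work

### 2.1 Optimality-Preserving Shaping

Potential-based shaping (Ng et al., 1999) preserves optimal policies by making the shaping return independent of the action. Forbes et al. (2024a,b) and Lidayan et al. (2025) extend this approach to IM. ADOPS, the closest work to ours, drops action-independence. The survey of Bahrpeyma (2026) describes the relation between reward adaptation and learner stability as unresolved.

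### 2.2 Learning From Advantage Signs

Moving logits in the direction of the advantage's sign is known to improve a policy (Su et al., 2023), and our analysis starts from that fact. Global convergence has been proved when the magnitudes are chosen by the algorithm's designer (Su et al., 2023), arise from a PPO-Clip variant (Huang et al., 2024), or are a fixed function of the true advantage (Li et al., 2025). Under ADOPS, an arbitrary IM chooses them. NPG is also known to fail through sampling (Chung et al., 2021) or function approximation (Mei et al., 2023). Neither is present here.

Our mechanism has relatives in game theory. Dominated strategies can survive discrete-time replicator dynamics (Dekel and Scotchmer, 1992) and other imitation dynamics (Mertikopoulos and Viossat, 2022). Second-order terms push multiplicative weights toward the boundary in zero-sum games (Bailey and Piliouras, 2018). In deep RL, Schaul et al. (2022) documented persistent switching between similarly valued actions, which they call policy churn.

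## 3. Preliminaries and Previous Methods

We consider finite MDPs with extrinsic reward $R$ and discount $\gamma\in(0,1)$. A transition may end the episode, after which all values are zero. At training iteration $t$, the policy $\pi_t$ has full support, transition matrix $P_t$, and extrinsic value, Q-function and advantage $V_t,Q_t,A_t$. The optimal value is $V^*$. We call an action **good** if $A_t(s,a)\ge0$ and **bad** otherwise.

The intrinsic reward $F_t(s,a,s')$ is a finitely supported random variable. Its law may depend arbitrarily on earlier iterations. We drop the index $t$ when it is clear, and write $\alpha=\eta\epsilon$ throughout.

### 3.1 Action-Dependent Optimality-Preserving Shaping (ADOPS)

Given an intrinsic critic $U$, put
$$\delta=A(s,a)+F+\gamma U(s')-U(s).$$
In the notation of Forbes et al. (2025), $U=V_I^\pi$ and $\delta=-\Omega$. Their practical reward is $F+F_2$, where
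$$\delta+F_2=\begin{cases}\max(\delta,0)&a\text{ good},\\ \min(\delta,-\epsilon)&a\text{ bad}.\end{cases}\tag{1}$$
Let $G(s,a)=\mathbb E[\delta+F_2\mid s,a]$. Then
$$G\ge0\text{ on good actions},\qquad G\le-\epsilon\text{ on bad actions}.\tag{2}$$

The critic is **exact** if it is the value function of $F+F_2$ under $\pi$. Since $\sum_a\pi(a|s)A(s,a)=0$, this is equivalent to
$$\sum_a\pi(a|s)G(s,a)=0\quad\text{for all }s.\tag{3}$$
In that case $G$ is the true advantage of the total reward $R+F+F_2$. The definition is circular, because $F_2$ depends on $U$. Appendix A.1 shows that it can always be satisfied.

**Lemma 3.1.** *Let $\chi(x)=x$ or $\chi(x)=e^{\eta x}-1$. Some critic $U$ satisfies $\sum_a\pi(a|s)\chi(G(s,a))=0$ at every state. It is unique if every state has a bad action.*

### 3.2 Natural Policy Gradient (NPG)

Tabular NPG (Kakade, 2001; Agarwal et al., 2021) with step size $\eta>0$ is
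$$\pi_{t+1}(a|s)=\pi_t(a|s)\,e^{\eta G_t(s,a)-K_t(s)},\qquad K_t(s)=\log\sum_a\pi_t(a|s)e^{\eta G_t(s,a)}.\tag{4}$$
Without shaping, $V_t\to V^*$ for every $\eta$ and every full-support $\pi_0$ (Agarwal et al., 2021; Xiao, 2022).

An **ADOPS run** is a sequence satisfying (1), (3) and (4). In such a run,
$$K_t(s)=\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi_{t+1}(\cdot|s)\big)\ge0.$$
A run has **spread at most $B$** if $\max_aG_t(s,a)-\min_aG_t(s,a)\le B$ for all $s,t$. It is **hacked** if $V_t\not\to V^*$.

## 4. Exact Conditions For Optimality

### 4.1 What Every Hacked Run Must Do

Intuitively, two rates compete. The log-probability of a bad action falls by at least $\alpha$ per step. A good action may receive $G=0$, in which case its log-probability falls by $K_t(s)$. The best action can be lost only if it disappears faster than the agent's mistakes do.

**Theorem 4.1.** *Suppose (2) and (4) hold with $K_t\ge0$. Then $V_t$ increases to a limit $V_\infty$, and $\|V_\infty-V_t\|_\infty=O(e^{-\alpha t})$. If $V_\infty\ne V^*$, some state $s$ satisfies*
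$$\sum_{T\ge0}\exp\Big(\alpha T-\sum_{t<T}K_t(s)\Big)<\infty.\tag{5}$$

*Proof.* Vector inequalities are entrywise, and implied constants may depend on the run. We use repeatedly that $(I-\gamma P_t)^{-1}\ge I$ entrywise, with row sums at most $1/(1-\gamma)$.

Let $J_t(s)=\sum_a\pi_{t+1}(a|s)A_t(s,a)$, so that
$$(I-\gamma P_{t+1})(V_{t+1}-V_t)=J_t.$$
By (4), $\sum_a\pi_{t+1}e^{-\eta G_t}A_t=e^{-K_t}\sum_a\pi_tA_t=0$. Hence
$$J_t(s)=\sum_a\pi_{t+1}(a|s)\big(1-e^{-\eta G_t(s,a)}\big)A_t(s,a).\tag{6}$$
Every term is nonnegative by (2). So $V_t$ increases to a limit, and $A_t$ converges to some $A_\infty$.

Put $\Delta_t=V_\infty-V_t\ge0$ and $m_t^\pm(s)=\sum_a\pi_t(a|s)\max(\pm A_\infty(s,a),0)$. The Bellman equation gives
$$(I-\gamma P_t)\Delta_t=m_t^--m_t^+.\tag{7}$$
An action with $A_\infty<0$ is eventually always bad, so its probability is $O(e^{-\alpha t})$. Thus $m_t^-=O(e^{-\alpha t})$. By (7), $\Delta_t=O(e^{-\alpha t})$, and therefore $A_t-A_\infty=O(e^{-\alpha t})$.

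Now keep only the terms of (6) with $A_\infty<0$. For large $t$ this gives
$$J_t\ge(e^\alpha-1)m_{t+1}^--O(e^{-2\alpha t}).$$
Combining with (7),
$$\begin{aligned}(I-\gamma P_{t+1})(\Delta_t-e^\alpha\Delta_{t+1})&=J_t-(e^\alpha-1)(m_{t+1}^--m_{t+1}^+)\\&\ge(e^\alpha-1)m_{t+1}^+-O(e^{-2\alpha t}).\end{aligned}$$
Apply the inverse matrix and multiply by $e^{\alpha t}$:
$$e^{\alpha t}\Delta_t-e^{\alpha(t+1)}\Delta_{t+1}\ge(e^\alpha-1)e^{\alpha t}m_{t+1}^+-O(e^{-\alpha t}).$$
The left side telescopes and $\Delta_t\ge0$. Hence $\sum_te^{\alpha t}m_t^+(s)<\infty$ at every state.

If $A_\infty\le0$ everywhere, then $V_\infty\ge V^*$ and the limit is optimal. Otherwise some pair has $A_\infty(s,a)>0$. This action is eventually always good, so $m_T^+(s)\ge c\exp(-\sum_{t<T}K_t(s))$ for some $c>0$. This proves (5). ∎

### 4.2 The Smallest Safe Margin

For $h>0$, define
$$\phi_h(p)=\log(1-p+pe^h)-ph,\qquad \alpha^*(h)=\max_{0\le p\le1}\min\{ph,\ \phi_h(p)\}.$$

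**Theorem 4.2.** *Fix $\gamma\in(0,1)$ and $\eta,\epsilon,B>0$. Every ADOPS run of spread at most $B$, in every finite MDP, satisfies $V_t\to V^*$ if and only if*
$$\eta\epsilon\ge\alpha^*(\eta B).$$
*When this inequality fails, there is a deterministic two-step MDP and a bounded IM for which such a run has limiting start value $0$, while the optimum is $1$.*

*Proof.* Put $h=\eta B$.

**Sufficiency.** Suppose $\alpha\ge\alpha^*(h)$. Then $\phi_h(p)\le\alpha$ whenever $ph>\alpha$. By continuity and $\phi_h(1)=0$, this also holds when $ph=\alpha$.

Fix $s$ and $t$. If $G_t(s,\cdot)\equiv0$, then $K_t(s)=0$. Otherwise (2) and (3) give $\eta\min_aG_t(s,a)=-ph$ for some $p\le1$ with $ph\ge\alpha$. Under $\pi_t(\cdot|s)$, the variable $\eta G_t$ has mean zero and lies in $[-ph,(1-p)h]$. Bounding the exponential by its chord, as in Hoeffding (1963), gives
$$K_t(s)\le\log\big((1-p)e^{-ph}+pe^{(1-p)h}\big)=\phi_h(p)\le\alpha.$$
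Every term of (5) is then at least one, so $V_\infty=V^*$.

**Necessity.** Suppose $\alpha<\alpha^*(h)$. Choose $p\in(0,1)$ with $ph>\alpha$ and $\phi:=\phi_h(p)>\alpha$. These conditions are open, so we may assume
$$p=\frac{e^{hn/k}-1}{e^h-1}\quad\text{for integers }0<n<k.$$
Choose $\beta$ and $\tau>0$ with $\alpha<\beta-\tau<\beta+\tau<\phi$. Choose $\omega>0$ with $(\beta-\tau)/(1+\omega)\ge\alpha$.

*The environment.* At the start state $r$, action $\star$ pays $1$ and ends the episode. Each *decoy* action $j\in\{0,\dots,k-1\}$ pays $0$ and leads to a *corridor* $c_j$. There, *exit* pays $0$ and *slip* pays $-1$. Both end the episode.

*The policies.* Let $i_t(j)=(j-tn)\bmod k$, and call $j$ *favored* at time $t$ if $i_t(j)<n$. Define $\pi_t$ as follows.

- The odds of $\star$ against all decoys together are $\mu_t=\mu_0e^{-\phi t}$.
- Among the decoys, $j$ has probability proportional to $e^{h\,i_t(j)/k}$. The favored decoys therefore have total conditional probability $p$.
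- The odds of slipping at $c_j$ are $\omega e^{-\beta t-\tau}$ if $j$ is favored, and $\omega e^{-\beta t}$ otherwise.

*The signs.* Exiting is good and slipping is bad. Let $q'<q''$ be the slip probabilities in favored and unfavored corridors. Then $q''-q'\ge ce^{-\beta t}$ for some $c>0$. The Q-values at $r$ are $1>-\gamma q'>-\gamma q''$, so $\star$ is good and unfavored decoys are bad. Favored decoys are good exactly when
$$(1-p)\gamma(q''-q')\ge\mu_t(1+\gamma q').$$
Since $\phi>\beta$, this holds for all $t$ if $\mu_0$ is small enough.

*The shaped advantages.* At $r$, let $G_t$ equal $0$ on $\star$, $(1-p)B$ on favored decoys, and $-pB$ on the others. At a corridor, let $q$ be the slip probability, and let $\lambda\in[\beta-\tau,\beta+\tau]$ be the prescribed fall in its log-odds from $t$ to $t+1$. Set
$$G_t(\text{exit})=q\lambda/\eta,\qquad G_t(\text{slip})=-(1-q)\lambda/\eta.$$
These values satisfy (2) and (3). They have spread at most $B$, because $\lambda<\phi\le h$.

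They also generate the prescribed policies through (4). This is immediate in the corridors. At $r$, the total weight of the decoys is multiplied by $e^\phi$ and that of $\star$ by $1$. Favored decoys gain a factor $e^h$ over the other decoys. After division by $e^{hn/k}$, this sends each index $i$ to $(i-n)\bmod k$, as required.

*The intrinsic reward.* Take $F_t=G_t-A_t$, which is bounded. With $U=0$ we have $\delta=G_t$ and $F_2=0$, so this critic is exact. It is the only exact critic, by Lemma 3.1. Finally, $V_t(r)\to0$ and $V^*(r)=1$. ∎

The threshold has a closed form for moderate steps. With $u=(e^h-1)/h$, the function $\phi_h$ is maximized at $ph=1-1/u$. Its maximum is $\log u-1+1/u$, the logarithm of the ratio of Specht (1960). If $h\le2$, then $1<u<4$, so this maximum is at most $1-1/u$. Hence
$$\alpha^*(h)=\log\frac{e^h-1}{h}-1+\frac{h}{e^h-1}=\frac{h^2}{8}-O(h^4)\qquad(h\le2).$$

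For example, if one update may change a log-odds ratio by $0.1$, the margin must be at least about $B/80$. With $B=1$, the margin $10^{-7}$ permits a step of only about $8\times10^{-7}$ in logit space.

**Remark 4.3 (ties are necessary).** If $A_\infty(s,a)>0$, then at least two actions at $s$ have $A_\infty=0$. Suppose instead that at most one does. By (2) and (4), every action that is eventually always bad has probability $o(\pi_t(a|s))$. The identity $\sum_{a'}\pi_t(a'|s)A_t(s,a')=0$ then forces the zero-limit action to exist and to be eventually always bad. Its probability is thus also $o(\pi_t(a|s))$, which contradicts the same identity. Such ties arise whenever two routes of equal length lead to the same reward.

## 5. Soft ADOPS For Arbitrarily Small Margins

Theorem 4.1 traces every failure to the normalizer $K_t$, which suggests a repair. Keep the clipping rule (1), but use Lemma 3.1 to choose $U$ so that
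$$\sum_a\pi(a|s)e^{\eta G(s,a)}=1.\tag{8}$$
Exponential normalizations of this kind are familiar from soft value functions (e.g., Garg et al., 2023). Define the **Soft ADOPS** reward by
$$F'=F+F_2+F_3,\qquad F_3(s)=-\sum_a\pi(a|s)G(s,a).$$

**Theorem 5.1.** *For every finite MDP, IM, full-support $\pi_0$ and $\eta,\epsilon>0$, exact NPG on the reward $R+F'$ satisfies $\|V^*-V_t\|_\infty=O(e^{-\eta\epsilon t})$, with a constant depending on the run. No bound on the spread is needed.*

*Proof.* At each state,
$$\mathbb E_\pi[F'+\gamma U(s')-U(s)\mid s]=\sum_a\pi(a|s)\big(G(s,a)-A(s,a)\big)+F_3(s)=0.$$
So $U$ is the ordinary value function of $F'$, and the true advantage of $R+F'$ is $G+F_3$. The term $F_3$ does not depend on the action, so it cancels from the NPG update. By (8), that update is (4) with $K_t=0$. The series (5) diverges, and Theorem 4.1 gives the result. ∎

Since $\pi_{t+1}=\pi_te^{\eta G_t}$, we have $F_3=\mathrm{KL}(\pi_t\|\pi_{t+1})/\eta$. Intuitively, the conversion refunds the cost of changing the policy, so a good action never loses probability. The IM still decides which good actions gain it.

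## 6. Results For Fixed Intrinsic Rewards

The IM in Theorem 4.2 varies during training, as novelty bonuses do. We now show that ADOPS can sustain the oscillation by itself. The proofs are in Appendices A.2 and A.3.

### 6.1 A Noisy TV

**Theorem 6.1.** *Let $\gamma\in(0,1)$, $h=\eta B\le2$ and $\eta\epsilon<\frac h2\tanh\frac h4$. There is a deterministic four-state MDP, an IM whose law is a fixed function of $(s,a)$, and an ADOPS run of spread at most $B$ with limiting start value $0$, while the optimum is $1$.*

Since $\frac h2\tanh\frac h4=h^2/8-O(h^4)$, this matches Theorem 4.2 to leading order. The decoys here pay zero-mean noise. Rule (1) keeps the positive half of that noise for a good action and the negative half for a bad one. An exponentially small extrinsic difference thus becomes a shaped difference of constant size.

### 6.2 No Intrinsic Reward

One might hope to replace the bound on the spread by a bound on $F$. This is impossible.

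**Theorem 6.2.** *There is a deterministic six-state MDP with rewards in $\{-1,0,1\}$ and the following property. For every $\gamma\in(0,1)$ and $\eta,\epsilon>0$, some ADOPS run with $F\equiv0$ has limiting start value $0$, while the optimum is $1$.*

Unshaped NPG solves this task from the same initial policy, so the failure comes entirely from the correction $F_2$. When the good actions are rare, (3) forces their shaped advantages to be large enough to balance the margin. In this run they grow without bound.

The theorem also holds for any potential-based $F=\gamma\Phi(s')-\Phi(s)$ with zero terminal potential, because replacing $U$ by $U-\Phi$ leaves $\delta$ unchanged.

## 7. Conclusion

The ADOPS margin cannot be chosen independently of the learner's step size. For exact NPG at spread $B$, the smallest safe margin is $\alpha^*(\eta B)/\eta$. Without a bound on the spread there is no safe margin, while Soft ADOPS is safe at all of them.

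In our hacked runs the values converge but the policies do not. They therefore lie outside the convergence hypothesis of Forbes et al. (2025, Assumption 5.1 and Theorem 5.2), and show that a standard learner can fail that hypothesis. Our results are worst-case and tabular, and the examples start with the best action rare. We make no claim about how often clipped PPO with learned critics behaves this way.

## A. Additional Proofs

### A.1 Proof That Exact Critics Exist (Lemma 3.1)

Let $f_s(v,U)=\sum_a\pi(a|s)\chi(G(s,a))$, where $G$ is computed from $\delta=A+F+\gamma U(s')-v$. This function is continuous, nonincreasing in $v$, and nondecreasing in $U$. Every state has a good action, so $f_s>0$ for very negative $v$. Also $f_s\le0$ for large $v$. Let $\Gamma_s(U)$ be its least zero.

If $U'\le U+c$ with $c\ge0$, then $f_s(v+\gamma c,U')\le f_s(v,U)$. Hence $\Gamma_s(U')\le\Gamma_s(U)+\gamma c$. So $\Gamma$ is a sup-norm contraction, and its fixed point is the required critic.

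Suppose $s$ has a bad action. At any zero of $f_s$, some good action must have $G>0$, and hence an outcome with $\delta>0$. So $f_s$ is strictly decreasing near that zero, which makes the zero unique. If this holds at every state, every solution is the fixed point of $\Gamma$. ∎

### A.2 Proof For the Noisy TV (Theorem 6.1)

This proof and the next share some notation. In a deterministic MDP, setting $W=V+U$ gives
$$\delta=R+F+\gamma W(s')-W(s),$$
so we may specify a critic through $W$. There are two corridors $c_1,c_2$. In each, *exit* pays $0$ and ends the episode, while *slip* pays $-1$ and moves to another state. Let $q_j$ be the slip probability at $c_j$, and let $\ell_j=\log((1-q_j)/q_j)$. The labels $\{g,b\}=\{1,2\}$ are exchanged at every iteration. We will show that action $g$ is good and action $b$ is bad.

**The environment.** There are two hubs $r_1,r_2$, and $r_1$ is the start state. At either hub, $\star$ pays $1$ and ends the episode, while action $j\in\{1,2\}$ pays $0$ and leads to $c_j$. Slipping at $c_j$ leads to $r_j$.

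Decrease $h$ slightly, so that $h<\eta B$ and still $\alpha<\frac h2\tanh\frac h4$. Put $p_0=1/(1+e^{h/2})>1/4$. Then
$$p_0h>\phi_h(p_0)=h\big(\tfrac12-p_0\big)=\tfrac h2\tanh\tfrac h4>\alpha.$$
Choose $\beta\in(\alpha,\phi_h(p_0))$ and set
$$D_0=h/\eta,\qquad N=D_0-\epsilon/2,\qquad W_0=(2p_0-1)N-(1-p_0)\epsilon.$$
For a small $d>0$ to be fixed below, the IM is as follows.

- $F(r_i,j)$ is a fair random sign times $N+d$ if $i=j$, and times $N-d$ otherwise.
- $F(r_i,\star)=W_0-2$.
- $F(c_j,\text{exit})=0$ and $F(c_j,\text{slip})=1-\beta/\eta-\gamma W_0$.

**The invariant.** We maintain that both hubs have the same policy and that $\ell_g-\ell_b=\eta\gamma d$. At a hub, let $x=\log(\pi(b)/\pi(g))$ and $p=1/(1+e^x)$, and let $\mu$ be the odds of $\star$. We also keep $q_b$, $|x-h/2|$ and $\mu e^{\ell_g}$ small.

**The signs.** The hubs share an extrinsic value $V\in[-1/(1-\gamma),1]$. So exiting is good, slipping is bad, and $Q(r_i,j)=-\gamma q_j(1-\gamma V)$. Hence $\star$ is good and $b$ is bad. Action $g$ is good exactly when
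$$(1-p)\gamma(1-\gamma V)(q_b-q_g)\ge\mu\,\big(1-Q(r_i,g)\big).$$
For fixed $d$, the left side is at least a positive constant times $e^{-\ell_g}$. The inequality therefore holds when $\mu e^{\ell_g}$ is small enough.

**The critic.** Let $W$ solve the contractive linear system
$$D_j=\beta/\eta-\gamma\big(W(r_j)-W_0\big),\qquad W(c_j)=-q_jD_j,\qquad u_j=\gamma W(c_j),$$
$$W(r_i)=p(u_g+N)+(1-p)(u_b-N-\epsilon)\pm d,$$
with the plus sign for $i=g$. As $(q_b,d,x-h/2)\to0$, we have $W(r_i)\to W_0$, $D_j\to\beta/\eta$ and $u_j=O(q_b)$. Put
$$D=N+(\epsilon+u_g-u_b)/2=D_0+O(q_b).$$
At either hub, the values of $\delta$ are:

| Action | Positive noise | Negative noise |
|---|---|---|
| $g$ | exactly $2(1-p)D$ | tends to $\epsilon-2p_0D_0$ |
| $b$ | tends to $2(1-p_0)D_0$ | exactly $\epsilon-2pD$ |

Here $\epsilon-2p_0D_0<-\epsilon$, and $\delta(\star)\to-1$. Near the limit, (1) therefore gives
$$G(g)=(1-p)D,\qquad G(b)=-pD,\qquad G(\star)=0.$$
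Since $\beta/\eta>\epsilon$, the corridors are not clipped:
$$G(c_j,\text{exit})=q_jD_j,\qquad G(c_j,\text{slip})=-(1-q_j)D_j.$$
These values satisfy (3), so by Lemma 3.1 we have found the unique exact critic.

Choose $\theta\in(0,1/2)$ so that, whenever $q_b,d,|x-h/2|\le\theta$, the formulas above hold and
$$\alpha<\eta D_j<\phi_{\eta D}(p),\qquad D<B.$$
In this region the spread is at most $B$. Fix $d=\theta$.

**The update.** Both hubs receive the same update. Each $\ell_j$ grows by $\eta D_j>\alpha$, and
$$D_b-D_g=\gamma\big(W(r_g)-W(r_b)\big)=2\gamma d$$
exactly. So $\ell_g-\ell_b=\eta\gamma d$ holds again after the labels are exchanged.

The new value of $x$ is $\eta D-x$. Thus $|x-h/2|$ grows by at most $Cq_b$, for a constant $C$ that is uniform on the region. The odds $\mu$ are multiplied by $e^{-\phi_{\eta D}(p)}$, so $\mu e^{\max_j\ell_j}$ decreases.

Start with $x=h/2$, and with $\ell_b$ so large that $q_b\le\theta$ and $Ce^{-\ell_b}/(1-e^{-\alpha})\le\theta$. Then take $\mu$ small enough for the sign condition. By induction the invariant holds forever. Since $\mu,q_1,q_2\to0$, we obtain $V_t(r_1)\to0$, while $V^*(r_1)=1$. ∎

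### A.3 Proof For Zero Intrinsic Reward (Theorem 6.2)

**The environment.** The states are $r,w,z_1,z_2,c_1,c_2$, and $r$ is the start state. The first four have actions $1$ and $2$, which pay $0$.

- At $r$ and $w$, action $j$ leads to $c_j$.
- At $z_i$, action $i$ leads to $r$, and action $j\ne i$ leads to $c_j$.
- At $r$, a third action $\star$ pays $1$ and leads to $w$.
- The corridors are as in A.2, except that slipping at $c_j$ leads to $z_{3-j}$.

Taking $\star$ and then exiting is optimal, so $V^*(r)=1$.

**The invariant.** Put $\theta=\gamma^2(1-\gamma)/3$. Say that a policy has *amplitude* $x$ if:

1. $\pi(b|s)/\pi(g|s)$ equals $e^x$ at $s=r,z_1,z_2$, and equals $e^{x'}$ at $w$ for some $x'\ge2x$;
2. $\pi(\star|r)\le\pi(g|r)$;
3. $|\ell_b/x-\gamma|\le\theta$ and $|\ell_g/x-\gamma-\gamma^2|\le\theta$.

We show that, for large $x$, one update gives a policy of amplitude at least $2x$ with the labels exchanged. All asymptotics below are as $x\to\infty$, uniformly over such policies. Condition 3 gives
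$$q_b=o(1),\qquad q_g=o(q_b),\qquad e^{-x}=o(q_b).$$

**The signs.** Extrinsic values are bounded, so $V(c_j)=O(q_j)$. Since $\pi(\star|r)\le e^{-x}$, the values at $w$, $r$ and $z_i$ are then $O(q_b)$. It follows that
$$V(c_j)=-(1+o(1))q_j,\qquad V(r)=-(\gamma+o(1))q_b.$$
The pair $(Q(s,g),Q(s,b))/q_b$ tends to $(0,-\gamma)$ at $r$ and $w$, to $(-\gamma^2,-\gamma)$ at $z_g$, and to $(0,-\gamma^2)$ at $z_b$. So $g$ is good and $b$ is bad at all four states. Also, $\star$ and exit are good, and slip is bad.

**The critic.** Put $M=\epsilon e^x$ and $M'=\epsilon e^{x'}$. Define $W$ by
$$W(r)=W(z_b)=\gamma W(c_g)-M,\qquad W(z_g)=\gamma W(r)-M,\qquad W(w)=\gamma W(c_g)-M',$$
$$W(c_j)=-q_jD_j,\qquad D_j=1-\gamma W(z_{3-j}).$$
Solving gives $W(r)=-(M+\gamma q_g)/(1-\gamma^2q_g)$. Hence
$$W(r)\sim-M,\quad W(z_g)\sim-(1+\gamma)M,\quad D_g\sim\gamma M,\quad D_b\sim(\gamma+\gamma^2)M,\quad W(c_j)=o(M).$$

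We now check the clipping in (1).

- Action $g$ has $\delta=M$ at $r,z_1,z_2$ and $\delta=M'$ at $w$. It is not clipped.
- Action $b$ has $\delta$ asymptotic to $M$ at $r$, to $M'$ at $w$, to $(1+\gamma)M$ at $z_g$, and to $(1-\gamma)M$ at $z_b$. It is clipped to $-\epsilon$.
- Action $\star$ has $\delta=-\gamma M'+O(M)<0$. It is clipped to $0$.
- Exit has $\delta=q_jD_j>0$, and slip has $\delta=-(1-q_j)D_j<-\epsilon$. Neither is clipped.

Condition 1 now gives (3). By Lemma 3.1, this is the unique exact critic.

**The update.** The new log-odds of $g$ against $b$ are
$$x_+=\eta(M+\epsilon)-x\sim\eta M$$
at $r,z_1,z_2$, and $x'_+=\eta(M'+\epsilon)-x'\sim\eta M'$ at $w$. For large $x$, we have $x_+\ge2x$ and $x'_+\ge2x_+$. The new ratio $\pi(\star|r)/\pi(b|r)$ is at most $e^{\alpha-x}\le1$. Finally, $\ell_j$ becomes $\ell_j+\eta D_j$, which is asymptotic to $\gamma x_+$ for $j=g$ and to $(\gamma+\gamma^2)x_+$ for $j=b$. These are conditions 1–3 with the labels exchanged.

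Start from any policy of sufficiently large amplitude. The amplitudes then tend to infinity, and $V_t(r)=O(q_b)\to0$. ∎

The initial probabilities in this construction can be taken rational. Copies of an action receive identical shaped advantages, so duplicating actions gives a six-state MDP, depending on $\gamma,\eta,\epsilon$, in which the same failure occurs from the uniform policy.
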